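# On the Learning Capacity of Floating Gossip with Averaged Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Floating Gossip (FG) keeps a machine learning model up to date through opportunistic exchanges among $N$ mobile nodes. Its existing analysis treats a merge as a union of training sets. It predicts that the number of observations in a model grows exponentially with the observation lifetime $\tau$, until it is proportional to $N$.

We determine how much of this prediction survives when training and merging are weighted averages, as in mean estimation. Observations are counted by the variance reduction they provide, with the variance averaged over nodes. We assume uniformly mixed Poisson contacts at rate $g$, departures at rate $\mu<g$, and a fixed observation rate per node. Up to a factor polynomial in $\tau$, the largest effective number of observations is

$$\min\Big\{\exp\sqrt{2\ln 2\,(g-\mu)\,\tau},\;\; N^{1/3}\Big\}.$$

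The upper bound holds for every choice of convex weights, even with unlimited memory and knowledge of the entire past of the system. The matching scheme uses one model instance per node, instantaneous operations, and global counters.

## I. Introduction

Devices that meet over short-range links can maintain a shared model of their surroundings without any infrastructure. Each device trains the model on what it observes, and merges it with the models of the devices it meets. When the environment changes, the quality of the model depends on how many observations can be gathered in it before they expire.

Rizzo, Perez Palma, Ajmone Marsan and Mancuso [1] formalized this setting as Floating Gossip. In their analysis, a merged instance incorporates the union of the training sets of its inputs. Every observation then spreads like an epidemic, and a lifetime of order $\ln N$ lets a node hold a constant fraction of all live observations. They point out that merges are typically weighted averages, and that the union is an approximation.

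In this paper we ask how close any choice of weights can come to that approximation. The obstacle comes from a feature of FG: the instance that a node transmits is also the one it uses. An instance with large weights on few observations is noisy, so in an accurate system such instances are rare. Moreover, an average cannot give an observation more weight than its inputs do. Weight on fresh observations must therefore be accumulated in many small steps, which is slow, or by merging rare instances with each other. But rare instances seldom meet.

We turn this observation into matching bounds for uniformly mixed Poisson contacts. Let $\beta=g-\mu$, and define

$$G=\exp\sqrt{2\beta\tau\ln 2},\qquad \Psi=\min\{G,\,N^{1/3}\}. \tag{1}$$

Our main contributions are as follows.

- We prove that no scheme based on convex combinations stores more than $O(\tau^6\Psi)$ effective observations per node (Theorem 1). The result holds for finite $N$, without mean field approximations.
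- We construct a centrally coordinated scheme that attains $\Psi$ up to a polynomial in $\tau$ (Theorem 2). Hence neither the constant $2\ln 2$ nor the exponent $1/3$ can be improved for this class of schemes.
- We derive a threshold for staleness (Corollary 2). Suppose that a constant share of the weight must be fresh, with mean variance at most $\delta$ times that of one observation. If $N\ge\delta^{-3-\xi}$ for a fixed $\xi>0$, the shortest possible lifetime is $(1+o(1))\ln^2(1/\delta)/(2\beta\ln2)$. If $N\le\delta^{-3+\xi}$, it is at least a power of $1/\delta$.

## II. Related Work

Merging by averaging has been part of Gossip Learning since its introduction [2]. Later rules weight models by their update counts [3], or discard a model that lags too far behind [4]. Recently, Wang, Xiao and Anagnostopoulos [5] derived staleness-dependent weights that are optimal for one aggregation when the others are held fixed. These works design particular weights. We bound what all adaptive convex weights can achieve together. Three other lines of work are relevant.

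First, randomized gossip averages one batch of $N$ values in $O(\ln N)$ contacts per node [6]. In that problem the estimates may be noisy until the computation ends. In FG, batches arrive continually and the instances are always in use, so the noise of intermediate results matters.

Second, the age of gossiped information is well understood [7]. For the contact and replacement process used here, Monnoyer de Galland and Hendrickx [8] bound the error of every algorithm that tracks the average value of the agents present. Their agents may forward everything they know. Like [1], their bounds therefore describe which information can reach a node, and do not capture the loss caused by averaging it.

Third, Dasaratha, Golub and Hak [9] study Bayesian agents who track a changing state. They find that good aggregation relies on subtracting some neighbors' estimates. Our results quantify a related cost of convex weights, in a different model.

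Our metric is a population version of Kish's effective sample size [10]. The closest notion in decentralized learning is the effective number of neighbors of Vogels, Hendrikx and Jaggi [11], which is evaluated for a prescribed averaging scheme. Our construction borrows periodic restarts from gossip aggregation [12], and a pair-overlap calculation from neutral population genetics [13]. To our knowledge, neither limit in (1) has appeared before.

## III. Floating Gossip with Averaging—System Model

### A. Nodes, contacts and observations

We consider one model, floating in a Replication Zone with $N\ge2$ positions, each occupied by a node. The system starts at time $0$ with no observations. It is driven by independent Poisson clocks.

- Each pair of positions is in contact at rate $g/(N-1)$.
- Each node departs at rate $\mu\in[0,g)$, and is replaced by a node that has only the default model.
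- Each node records a new observation at rate $\rho>0$. The total observation rate is $\lambda=\rho N$.

An observation is *fresh* while its age is less than $\tau$ (the parameter $\tau_l$ of [1]). We take $\tau\ge2$. The symbols $c$ and $C$ denote positive constants that depend only on $g,\mu,\rho$, and may change from line to line.

### B. Averaging schemes

We represent a model instance by the vector $w=(w_o)$ of the weights it gives to observations. The default model is $0$, and $e_o$ is the unit vector of observation $o$.

This representation is exact for mean estimation. A gradient step of size $\eta\in[0,1]$ on the loss $\frac12\|\theta-X_o\|^2$ maps $w$ to $(1-\eta)w+\eta e_o$. A weighted average of two models averages their weight vectors.

**Definition 1.** *In an averaging scheme, the local instance of a node always lies in the convex hull of $0$, the vectors $e_o$ of the observations that the node has recorded, and the instances that it has received. At a contact, each node sends either the local instance it held just before the contact, or nothing. Local instances are piecewise constant in time. Decisions may be randomized and may depend on the entire past of the system, but not on the future of the clocks.*

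Nodes may store everything they receive, postpone work, and train repeatedly. Busy nodes, failed transfers, and the training and merging queues of [1] only restrict these choices. Our upper bound therefore holds in their presence too.

### C. The union benchmark

Consider Theorem 1 of [1] with one model, one observer per observation, no processing delays, and successful exchanges at rate $g$. The fraction $y$ of nodes holding a given observation then satisfies $y'=gy(1-y)-\mu y$, with $y(0)=1/N$ up to rounding. If model size is not binding, Lemma 4 of [1] gives the node stored information

$$I_\cup=\lambda\int_0^\tau y(s)\,ds=\frac{\rho N}{g}\ln\Big(1+\frac{g\,(e^{\beta\tau}-1)}{\beta N}\Big). \tag{2}$$

We use this mean field prediction only for comparison.

## IV. Performance Analysis of Averaging Schemes

Let $w_i^\circ(t)$ be the local instance at position $i$, restricted to the observations that are fresh at time $t$. We write $\hat{\mathbb E}$ for expectation followed by an average over the positions $i$.

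**Definition 2.** *The fresh mass and the noise at time $t$ are*

$$x(t)=\hat{\mathbb E}\,\|w_i^\circ(t)\|_1,\qquad v(t)=\hat{\mathbb E}\,\|w_i^\circ(t)\|_2^2 .$$

*Let $\bar x$ be the lower limit of the time averages of $x$, and $\bar v$ the upper limit of those of $v$. The effective stored information is $I_{\rm eff}=\bar x^2/\bar v$, with $0/0=0$.*

If all incorporated observations have one common weight, $I_{\rm eff}$ in steady state is their mean number, which is the node stored information of [1]. For general weights it is at most that number, by the Cauchy–Schwarz inequality.

The metric has a direct statistical meaning. Suppose that observations carry independent errors of variance $\sigma^2$, independent of the weights. The fresh observations then contribute $\sigma^2\bar v=\sigma^2\bar x^2/I_{\rm eff}$ to the mean squared error of a node. So a model made of fresh observations is as noisy as a plain average of $I_{\rm eff}$ of them.

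### A. Locating the weight of an instance

Fix a time window of length $\tau$, and relabel it $(0,\tau]$. Until the proof of Theorem 1, all vectors are restricted to the observations recorded in this window. Restriction is linear, so it preserves the hull condition of Definition 1. Everything recorded or received earlier becomes $0$.

For each position $i$ we track four quantities.

- $H_i$ is the convex hull of $0$ and the instances received by the current occupant.
- $R_i$ is the set of observations recorded in the window by the current occupant.
- $u_i$ is the sum of the squared norms of all instances received at the position so far in the window, by any occupant.
- $D_i$ is a depth counter, initially $0$. A recording increases it by one. A contact sets both counters to their maximum plus one. Departures leave it unchanged.

Clearly $|R_i|\le D_i$. By convexity, $\|w\|_2^2\le u_i$ for all $w\in H_i$. The mean $U=N^{-1}\sum_iu_i$ is nondecreasing. Each node has contacts at rate $g$, and no observation of the window expires within it, so

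$$\mathbb E\,U(\tau)\le g\int_0^\tau v(s)\,ds. \tag{3}$$

**Lemma 1.** *Let $B=(7\rho+15g+1)\tau/\ln2$. Throughout the window,*

$$\hat{\mathbb E}\big[2^{D_i}(D_i+1)^2;\ D_i>B\big]\le3e^{-\tau},\qquad \hat{\mathbb E}\,D_i^4\le C\tau^4 .$$

*Proof.* A recording at $i$ increases $\sum_k8^{D_k}$ by $7\cdot8^{D_i}$. A contact of $i$ and $j$ increases it by at most $15(8^{D_i}+8^{D_j})$. Gronwall's inequality gives $\hat{\mathbb E}\,8^{D_i}\le e^{(7\rho+15g)\tau}$. For $D>B$ we have $2^D(D+1)^2\le3\cdot4^D\le3\cdot2^{-B}8^D$, which proves the first claim. The second follows by splitting at $B$. ∎

Next we attach to each position a list $T_i$ of observations and an integer *size* $z_i\ge1$. We also keep a global set $K$ of observations, the *core*. These objects serve only the analysis. Initially $T_i=K=\emptyset$ and $z_i=1$. A departure resets $T_i$ and $z_i$ to these values.

Fix a parameter $Z\ge1$. Call position $i$ *heavy* if $z_iu_i>ZU$, and *light* otherwise. Since $\sum_iu_i=NU$, at all times and for every $m$,

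$$\#\{i\text{ heavy}:\ z_i\le m\}\le mN/Z. \tag{4}$$

At a contact of $i$ and $j$, heaviness is evaluated just before the contact, and both positions get the same new pair $(T',z')$. If at most one of them is heavy, then $z'=\max(z_i,z_j)$, and $T'$ consists of $R_i\cup R_j$ and the list of the heavy position, if there is one. If both are heavy, we use one of two rules, fixed for the whole window.

- *Pooling rule:* set $z'=z_i+z_j$ and $T'=R_i\cup R_j\cup T_i\cup T_j$. Under this rule $K$ stays empty.
- *Core rule:* add $T_i\cup T_j$ to $K$, and set $z'=1$ and $T'=R_i\cup R_j$. Under this rule all sizes stay equal to one.

**Lemma 2.** *Under either rule, with $z_i$ and $K$ evaluated at the end of the window,*

$$x(\tau)^2\le C\Big(\tau^5Z+\tau^2\,\hat{\mathbb E}z_i+\mathbb E|K|\Big)\Big(v(\tau)+\frac1\tau\int_0^\tau v(s)\,ds\Big). \tag{5}$$

*Proof.* We show by induction over events that

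$$z_i\le2^{D_i},\qquad |T_i|\le z_iD_i^2,\qquad \sum_{o\notin T_i\cup K}w_o\le D_i^2\sqrt{ZU}\quad\text{for all }w\in H_i. \tag{6}$$

These relations hold initially and after a departure. Increasing $D_i$, $U$ or $K$ cannot violate them. It remains to check the two positions $i,j$ of a contact.

Let $D=\max(D_i,D_j)$ before the contact, and let $K'$ be the new core. We have $z'\le2^{D+1}$ and $|T'|\le z'D^2+2D\le z'(D+1)^2$.

Both new hulls lie in the convex hull of $H_i$, $H_j$ and the vectors $e_o$ with $o\in R_i\cup R_j$. The weight outside $T'\cup K'$ is a linear function, so it suffices to bound it on these sets.

- It is zero on the vectors $e_o$.
- If $k\in\{i,j\}$ is heavy, then $T_k\subseteq T'\cup K'$. So it is at most $D^2\sqrt{ZU}$ on $H_k$.
- If $k$ is light, every $w\in H_k$ satisfies
$$\sum_{o\in T_k}w_o\le\sqrt{|T_k|}\,\|w\|_2\le D\sqrt{z_ku_k}\le D\sqrt{ZU}.$$
So it is at most $(D^2+D)\sqrt{ZU}$ on $H_k$.

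This proves (6).

At time $\tau$, the local instance $w$ at $i$ lies in the convex hull of $H_i$ and $\{e_o:o\in R_i\}$. Splitting its weight into the parts outside and inside $T_i\cup R_i\cup K$ gives

$$\|w\|_1\le D_i^2\sqrt{ZU}+\sqrt{z_i(D_i+1)^2+|K|}\;\|w\|_2 .$$

Apply $\hat{\mathbb E}$, and use the Cauchy–Schwarz inequality on each term:

$$x(\tau)^2\le2Z\,\hat{\mathbb E}D_i^4\;\mathbb EU+2\Big(\hat{\mathbb E}\big[z_i(D_i+1)^2\big]+\mathbb E|K|\Big)v(\tau).$$

By (6) and Lemma 1, $\hat{\mathbb E}[z_i(D_i+1)^2]\le(B+1)^2\,\hat{\mathbb E}z_i+3$. Together with (3) and the fourth moment bound, this gives (5). ∎

### B. Derivation of the upper bound

New sizes are created only when two heavy nodes meet, and (4) makes such meetings rare. Replication can compensate for this rarity, but it takes time. The next lemma shows that a window leaves time for only about $\log_2G$ doublings.

**Lemma 3.** *Let $J=\lceil\log_2G\rceil$ and $Z=\tau2^J$. Under the pooling rule, $\hat{\mathbb E}z_i(\tau)\le2^J+C$.*

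The proof is in Appendix A.

In a finite population there is a second obstacle: few observations ever take part in a meeting of two heavy nodes.

**Lemma 4.** *Suppose that $N^{1/3}\le G$, and let $Z=N^{1/3}$. Under the core rule, $\mathbb E|K(\tau)|\le C\tau^3N^{1/3}$.*

*Proof.* By (4), at most $N/Z$ positions are heavy. So a given position meets heavy ones at rate at most $2g/Z$. By (6), a contact of two heavy positions adds at most $D_i^2+D_j^2$ observations to $K$. The drift of $|K|$ is therefore at most

$$\frac{2g}{Z}\sum_{i\text{ heavy}}D_i^2\le\frac{2g}{Z}\Big(\frac{B^2N}{Z}+\sum_iD_i^2\,\mathbf 1\{D_i>B\}\Big).$$

By Lemma 1, the last sum has mean at most $3Ne^{-\tau}$. This is at most $CN/Z$, because $Z\le G\le Ce^\tau$. Integrating over the window gives $\mathbb E|K|\le C\tau^3N/Z^2$. ∎

**Theorem 1.** *In the model of Section III, for all $N\ge2$ and $\tau\ge2$, every averaging scheme satisfies*

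$$I_{\rm eff}\le C\,\tau^6\,\min\Big\{\exp\sqrt{2\beta\tau\ln2},\ N^{1/3}\Big\}.$$

*Proof.* Use Lemma 3 if $G<N^{1/3}$, and Lemma 4 otherwise. In both cases the first bracket of (5) is at most $C\tau^6\Psi$. Returning to the original time axis, for every $t\ge\tau$,

$$x(t)^2\le C\tau^6\Psi\Big(v(t)+\frac1\tau\int_{t-\tau}^tv(s)\,ds\Big).$$

Averaging over $t$ and using Jensen's inequality gives $\bar x^2\le2C\tau^6\Psi\,\bar v$. ∎

## V. Learning Capacity of an Averaging System

We now show that Theorem 1 is tight up to its polynomial factor. The scheme also keeps the fresh mass high at all times. It nearly reaches $1-\mu/g$, the equilibrium availability of a single floating item.

**Theorem 2.** *There are constants $\kappa$ and $\tau_0$, depending only on $g,\mu,\rho$, with the following property. If $\tau\ge\tau_0$ and $N\ge\tau^{3\kappa}$, then some averaging scheme satisfies, for every $t\ge\tau$,*

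$$x(t)\ge1-\frac\mu g-\frac C\tau,\qquad v(t)\le\frac{\tau^\kappa}{\Psi}.$$

*The scheme stores one instance per node. It assumes instantaneous transfers and computations, a common clock, and exact global counts of the nodes in each role.*

The proof is in Appendix B.

The idea is to build each new model in about $\log_2\Psi$ stages, on a small set of nodes. At stage $k$, a fraction of about $2^k/\Psi$ of the nodes hold averages of $2^k$ observations. Their contribution to the noise is then about $1/\Psi$. The few that meet each other merge, and the results are replicated for a time of about $\ln(\Psi/2^k)/\beta$. These times add up to $\ln^2\Psi/(2\beta\ln2)$, which explains $G$. The first stage has about $N/\Psi^2$ merges and must retain about $\Psi$ distinct observations, which explains $N^{1/3}$.

**Definition 3.** *Let $I^*$ be the supremum of $I_{\rm eff}$ over averaging schemes. In analogy with [1], the effective learning capacity is $I^*/\lambda$.*

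**Corollary 1.** *For all $N\ge2$ and $\tau\ge2$, we have $c\,\tau^{-\kappa}\Psi\le I^*\le C\tau^6\Psi$.*

*Proof.* Take $\tau_0$ large enough that Theorem 2 gives $x(t)\ge\beta/(2g)$. Only the lower bound outside the hypotheses of that theorem remains, and there $\Psi\le C\tau^\kappa$. Let each node hold its own latest observation. Then $\bar x=\bar v\ge c$, so $I_{\rm eff}\ge c$. ∎

For example, let $\tau=A\ln N$ with $A>1/\beta$. Then (2) predicts that a node stores a constant fraction of the $\lambda\tau$ live observations, whereas $I^*=N^{o(1)}$. A longer lifetime helps until $\tau$ reaches $\ln^2N/(18\beta\ln2)$. From there on $I^*=N^{1/3+o(1)}$, as long as $\tau=N^{o(1)}$. In this range the effective learning capacity is $N^{-2/3+o(1)}$, while the capacity given by (2) grows linearly with $\tau$.

The same results determine how old the data in an accurate model must be.

**Corollary 2.** *Fix $\theta\in(0,1-\mu/g)$ and $\xi\in(0,3)$. Let $\tau^*$ be the infimum of the lifetimes $\tau\ge2$ for which some averaging scheme has $\bar x\ge\theta$ and $\bar v\le\delta$. As $\delta\to0$,*

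$$\tau^*=(1+o(1))\,\frac{\ln^2(1/\delta)}{2\beta\ln2}\quad\text{if }N\ge\delta^{-3-\xi},\qquad\qquad \tau^*=\Omega\big(\delta^{-\xi/18}\big)\quad\text{if }N\le\delta^{-3+\xi}.$$

*Proof.* Theorem 1 requires $\theta^2/\delta\le C\tau^6\Psi$. Using $\Psi\le N^{1/3}$ gives the second claim. Using $\Psi\le G$ shows that any feasible $\tau=O(\ln^2(1/\delta))$ has $\ln G\ge\ln(1/\delta)-O(\ln\ln(1/\delta))$. This is the lower bound in the first claim.

For the upper bound, choose $\tau$ so that $G=\delta^{-1}\ln^{2\kappa+1}(1/\delta)$. If $\delta$ is small and $N\ge\delta^{-3-\xi}$, Theorem 2 applies and gives $\bar x\ge\theta$ and $\bar v\le\delta$. ∎

By contrast, (2) reaches $1/\delta$ observations with a lifetime of $\beta^{-1}\ln(1/\delta)+O(1)$ and only $O(1/\delta)$ nodes.

## VI. Impact of the Training and Merging Rules

The construction relies on treating observations very unequally. With the usual constant training step, no tuning of the merging weights comes close to $G$.

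**Proposition 1.** *Suppose that a local instance changes only in three ways. At a recording it becomes $(1-\eta)w+\eta e_o$, for a common $\eta\in(0,1]$. At a contact it becomes an arbitrary convex combination of the two local instances. At a departure it is reset. Then $I_{\rm eff}\le C\tau^2$, uniformly in $\eta$ and $N$.*

*Proof.* Work in a window as in Section IV. By induction over events, the weight on observations of the window is at most $\eta D_i$. Lemma 1 gives $x(t)\le C\eta\tau$. With probability at least $c$, the last event at a position is a recording within the window. One fresh weight then equals $\eta$, so $v(t)\ge c\eta^2$. ∎

In the other direction, the exponential growth of (2) returns if the weights may sum to more than one. So Theorem 1 does not follow from linearity and Definition 2 alone.

**Proposition 2.** *Allow all nonnegative linear combinations in Definition 1. Then, for each fixed $\tau\ge2$, $\liminf_{N\to\infty}I^*\ge c\,e^{\beta\tau}/\tau$.*

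*Proof.* Reset all instances every $\tau$ time units. During the first $\tau-1$ units of a period, a recording adds $\varepsilon e_o$. At a contact both nodes take the sum of their instances if the supports are disjoint, and do nothing otherwise. Each node then multiplies its instance by $1/\varepsilon$, and keeps it for the last unit unless it departs.

Let $m$ be the mean support size after $\tau-1$ units. In the last unit all weights are $0$ or $1$. Hence, as $\varepsilon\to0$, both $\bar x$ and $\bar v$ tend to a common limit of at least $e^{-\mu}m/\tau$, and so does $I_{\rm eff}$.

As $N\to\infty$, the backward contact history of a node over one period is a tree with probability tending to one. On that event, all merges in the history have disjoint inputs. In the limiting tree, each line branches at rate $g$, ends at rate $\mu$, and collects observations at rate $\rho$. Fatou's lemma gives $\liminf m\ge\rho\int_0^{\tau-1}e^{\beta s}ds\ge c\,e^{\beta\tau}$. ∎

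## VII. Conclusions

We have determined, up to a polynomial in the observation lifetime, how much fresh data Floating Gossip can exploit by weighted averaging under uniformly mixed contacts. The exponential growth predicted by the union rule becomes a stretched exponential, and saturation occurs near $N^{1/3}$ rather than $N$. No tuning of convex weights removes these limits. To exceed them, a design must leave the class, for example by amplifying instances or by exchanging state other than the model in use.

The results are asymptotic, and the polynomial factors are too large to give useful numbers for small deployments. They concern noise averaged over all nodes, rather than that of a typical node, and models that are linear in the observations. It remains open whether $\Psi$ can be attained without global counters.

## Appendix

### A. Proof of Lemma 3

Set $\omega_0=1$ and $\omega_{k+1}=2^{J-k}\omega_k$ for $0\le k<J$. Since $J^2\ge2\beta\tau/\ln2$,

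$$\omega_J=2^{J(J+1)/2}\ge e^{\beta\tau}.$$

Define

$$k(z)=\min\{\lfloor\log_2z\rfloor,J\},\qquad \varphi(z)=z\,\omega_{k(z)},\qquad \Phi=\sum_i\varphi(z_i).$$

The function $\varphi$ is increasing, and $\varphi(z)=\omega_Jz$ for $z\ge2^J$. All expectations below are finite, by (6) and Lemma 1.

Consider a contact of $i$ and $j$, labelled so that $z_i\ge z_j$. There are three cases.

1. At most one position is heavy. Then $\Phi$ increases by $\varphi(z_i)-\varphi(z_j)$.
2. Both are heavy and $z_j\ge2^J$. By linearity, $\Phi$ increases by $\varphi(z_i)+\varphi(z_j)$.
3. Both are heavy and $z_j<2^J$. Let $k=k(z_i)$. Since $z'\le2z_i$, we have $\varphi(z')\le2\cdot2^{J-k}\varphi(z_i)$, also when $k=J$. So $\Phi$ increases by at most $4\cdot2^{J-k}\varphi(z_i)$.

The first two cases contribute to the drift of $\Phi$ at most

$$\frac{g}{N-1}\sum_{\{i,j\}}\big(\varphi(z_i)+\varphi(z_j)\big)=g\Phi .$$

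In the third case, $j$ is heavy and $z_j<2^{k+1}$. By (4), a given $i$ has at most $2^{k+1}N/Z$ such partners, and it meets each at rate at most $2g/N$. This case therefore contributes at most

$$\sum_i\frac{2g}{N}\cdot\frac{2^{k(z_i)+1}N}{Z}\cdot4\cdot2^{J-k(z_i)}\varphi(z_i)=\frac{16g}{\tau}\,\Phi .$$

Departures contribute $-\mu(\Phi-N)$. Thus

$$\frac{d}{ds}\mathbb E\Phi\le\Big(\beta+\frac{16g}{\tau}\Big)\mathbb E\Phi+\mu N,\qquad\Phi(0)=N,$$

and $\mathbb E\Phi(\tau)\le(1+\mu/\beta)\,e^{16g}e^{\beta\tau}N$. Finally, $z\le2^J+\varphi(z)/\omega_J$ for every $z$. Hence $\hat{\mathbb E}z_i(\tau)\le2^J+C$. ∎

### B. Derivation of Theorem 2

**1) Parameters.** Let $\kappa_0\ge4$ be a constant, to be fixed in part 3, and put $\kappa=\kappa_0+2$. The constants $c,C$ below do not depend on $\kappa_0$. We take $\tau$ sufficiently large throughout. Define

$$J=\big\lfloor\log_2(\Psi/\tau^{\kappa_0})\big\rfloor,\qquad b=g(1-1/\tau),\qquad\beta'=b-\mu,$$

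$$P_k=\Big\lfloor\frac{2^{k-J}N}{\tau^3}\Big\rfloor\quad(0\le k\le J),\qquad Q_k=\Big\lfloor\frac{g\,e^{-3\mu}P_{k-1}^2}{32N}\Big\rfloor\quad(1\le k\le J).$$

The hypotheses give $\Psi\ge\tau^\kappa$, so $J\ge1$. Also $\beta'\ge\beta/2$ and $N\ge\Psi^3\ge8^J\tau^{12}$. Since $Q_k$ is of order $4^{k-J}N/\tau^6$, it follows that

$$P_0\ge\tau^5,\qquad4^k2^J\tau^5\le Q_k<P_k,\qquad 2P_k/Q_k\le C\tau^32^{J-k}. \tag{7}$$

**2) The scheme.** Generation $\gamma$ starts at each integer time $\gamma\ge0$. A node is either a *worker* of one generation or *free*. New nodes are free. To *release* a worker is to make it free, with the default instance. Let $F$ be the current number of free nodes.

A generation first performs sampling. It then performs pairing and replication for each stage $k=1,\dots,J$, and finally publication.

- *Sampling.* A free node that records an observation $o$ is recruited with probability $2e^\mu P_0/(\rho F)$. It becomes a worker with instance $e_o$. The step ends when there are $P_0$ workers.
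- *Pairing.* All workers of the generation begin unpaired. When two unpaired workers meet, one takes the plain average of their instances and becomes a *seed*, and the other is released. The step ends when $Q_k$ seeds are present. The workers still unpaired are then released.
- *Replication.* When a worker meets a free node, it recruits that node with probability $(1-1/\tau)(N-1)/F$. The recruit copies the worker's instance. The step ends when there are $P_k$ workers.
- *Publication.* Workers with $\|w\|_2^2\le\tau2^{-J}$ become free and keep their instance, stamped with $\gamma$. The others are released.

Each sampling or pairing step has a deadline of one time unit. Replication at stage $k$ has a deadline of $t_k=\ln(2P_k/Q_k)/\beta'$. The generation *aborts* and releases all its workers if it misses a deadline, or if its population falls below $Q_k/2$ during replication.

When two free nodes meet, the one with the older stamp copies the other's instance and stamp. The default instance counts as oldest. All other contacts and recordings are ignored. Every operation is allowed by Definition 1, and every non-default instance has total weight one.

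**3) Duration and feasibility.** Let $J_*=\log_2G=\sqrt{2\beta\tau/\ln2}$. By (7), a generation lasts at most

$$1+J+\sum_{k=1}^Jt_k\le\frac{\ln2}{2\beta}J^2+CJ_*\ln\tau .$$

Here we used $1/\beta'\le1/\beta+C/\tau$ and $J^2\le C\tau$. Since $J^2\le J_*(J_*-\kappa_0\log_2\tau)$, the right side is at most

$$\tau-\Big(\frac{\kappa_0}{2\beta}-C\Big)J_*\ln\tau .$$

Fix $\kappa_0$ so that the bracket is at least one. Every generation then ends within time $\tau-2\sqrt\tau$.

At most $\tau+1$ generations are active at once, each with at most $P_J\le N/\tau^3$ workers. Hence $F\ge(1-1/\tau)N$ always, and both recruitment probabilities are at most one. Only one generation samples at a time.

The recruitment probabilities make the rates of a generation independent of the rest of the system:

- Sampling recruits arrive at rate $2e^\mu P_0$.
- Each pair of unpaired workers meets at rate $g/(N-1)$.
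- Each replicating worker is copied at rate $b$.
- Each worker departs at rate $\mu$.

These rates do not depend on the instances. Call the times and types of a generation's events, up to but excluding publication, its *schedule*. Departures of seeds and of unpaired workers count as different types. Given the schedule, the workers involved in each event are chosen uniformly among those eligible, independently of the earlier choices.

**4) Probability of aborting.** We use the following fact. Consider a population that starts empty, receives arrivals at rate at least $2e^\mu m$, and loses each member at rate $\mu$. At time one it dominates a Poisson variable of mean $2m$. By Chebyshev's inequality, it fails to reach $m$ by then with probability at most $2/m$. In particular, sampling fails with probability at most $2/P_0$.

For pairing, write $P=P_{k-1}$. By Chebyshev's inequality, at least $\frac34e^{-\mu}P$ of the initial workers stay in the zone for a full time unit, except with probability $C/P$. The number of contacts among their $P$ positions in that unit has mean at most $gP/\tau^3$. By Markov's inequality, it is at most $e^{-\mu}P/8$, except with probability $C/\tau^3$.

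Outside these two exceptional events, at least $e^{-\mu}P/2$ workers remain unpaired throughout the step. As long as that many are unpaired, seeds are created at rate at least

$$\frac{g\,e^{-2\mu}P^2}{16N}\ge2e^\mu Q_k .$$

By the fact above and (7), pairing fails with probability at most $C/\tau^3$.

During replication, the population $n(s)$ is a linear birth–death process with rates $b$ and $\mu$, started at $Q_k$. Continue it beyond the end of the step. The martingale $n(s)e^{-\beta's}$ has mean $Q_k$ and variance at most $Q_k(b+\mu)/\beta'$. By Doob's inequality it stays at least $Q_k/2$ forever, except with probability $C/Q_k$. In that case $n(s)\ge Q_k/2$ for all $s$, and $n(t_k)\ge P_k$, so the step succeeds.

Since $J\le C\sqrt\tau$, a generation aborts with probability at most $C/\tau^2$.

**5) Overlap between instances.** Replication creates duplicates, which make later averages less effective. To control this, define

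$$\Delta=\sum\frac{2}{n(n+1)},$$

where the sum is over all copying events in the generation's replication steps, and $n$ is the population just before the event.

In the birth–death process, a jump from $n$ to $n+1$ is followed by a return to $n$ with probability $\mu/b$. So the mean number of such jumps is at most $b/\beta'$. Only values $n\ge Q_k/2$ occur at stage $k$, by the abort rule. With (7), this gives

$$\mathbb E\Delta\le\frac b{\beta'}\sum_{k=1}^J\frac4{Q_k}\le2^{-J}. \tag{8}$$

Now condition on the schedule, which determines $\Delta$. Let $h$ be the expected squared norm of a uniformly chosen worker's instance. Let $r$ be the expected inner product of the instances of two distinct, uniformly chosen workers. Both lie in $[0,1]$. After sampling, $h=1$ and $r=0$. They then evolve as follows.

- In a pairing step, the parents of the surviving seeds are a uniform sample without replacement. So $(h,r)$ becomes $((h+r)/2,\ r)$.
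- A departure during replication changes neither quantity.
- A copying event at population $n$ leaves $h$ unchanged, and changes $r$ to
$$\frac{n(n-1)r+2\big((n-1)r+h\big)}{n(n+1)}=r+\frac{2(h-r)}{n(n+1)}.$$

Thus $r\le\Delta$ throughout. By induction, after $k$ pairing steps,

$$h\le2^{-k}+\Delta. \tag{9}$$

While pairing step $k$ is in progress, the same sampling argument gives (9) for the seeds, and (9) with $k-1$ for the unpaired workers.

**6) Noise.** A generation in stage $k$ has at most $P_k$ workers, where sampling counts as stage $0$. Given the schedule, their expected total squared norm at a fixed time is at most

$$P_k\big(2^{1-k}+\Delta\big)\le\big(2^{1-J}+\Delta\big)N/\tau^3 .$$

By (8), all active generations together contribute at most $3(\tau+1)2^{-J}/\tau^3\le2^{-J}$ to $v(t)$. Each free node has squared norm at most $\tau2^{-J}$, by the publication rule. Hence

$$v(t)\le(\tau+1)2^{-J}\le2(\tau+1)\tau^{\kappa_0}/\Psi\le\tau^\kappa/\Psi .$$

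**7) Fresh mass.** By (8), (9) and Markov's inequality, the expected number of workers rejected at publication is at most $2P_J/\tau$. Together with part 4, this shows that a generation publishes at least $P_J/2$ instances with probability at least $1-C/\tau$.

Fix $t\ge\tau$, and let $\gamma=\lceil t-\tau\rceil$. Condition on the history up to the publication of generation $\gamma$, and suppose that it publishes at least $P_J/2$ instances. By part 3, this happens between times $t-\tau$ and $t-\sqrt\tau$.

Let $Y$ count the free nodes with stamp at least $\gamma$. At time $t$, each of them has fresh mass one. After the publication, $Y$ changes in three ways.

- Contacts between free nodes increase it by one, at rate at least $Y(b-gY/N)$.
- Later publications can only increase it.
- Departures and recruitments decrease it by one, at rate at most $(\mu+C/\tau)Y$. Indeed, at most $N/\tau$ nodes are workers, and sampling recruits a given free node at rate at most $C/\tau^3$.

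Let $f=N/(Y+1)$. A unit increase of $Y$ lowers $f$ by $f/(Y+2)$, and a unit decrease raises it by $f/Y$. While $Y>\tau$, the drift of $f$ is therefore at most

$$-\frac{Y(b-gY/N)}{Y+2}\,f+\Big(\mu+\frac C\tau\Big)f\le-\beta''f+g,\qquad\beta''=\beta-\frac{C'}\tau, \tag{10}$$

for a suitable constant $C'$. At publication, $f\le4\tau^3$.

Let $\mathcal A$ be the event that $Y>\tau$ from publication until $t$. Stop the process at time $t$ or when $Y\le\tau$, whichever comes first. By (10), the stopped value of $f$ has mean at most $4\tau^3+g\tau$. Outside $\mathcal A$, this value is at least $N/(\tau+1)$. Hence $\mathbb P(\mathcal A^c)\le C\tau^4/N\le C/\tau$.

Next apply (10) with $f$ set to zero once $Y\le\tau$. This only lowers the drift, and gives

$$\mathbb E[f(t);\mathcal A]\le4\tau^3e^{-\beta''\sqrt\tau}+\frac g{\beta''}\le\frac g\beta+\frac C\tau .$$

By the Cauchy–Schwarz inequality,

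$$\mathbb E\,\frac{Y(t)+1}{N}\ge\frac{\mathbb P(\mathcal A)^2}{\mathbb E[f(t);\mathcal A]}\ge\frac\beta g-\frac C\tau .$$

Removing the conditioning and the term $1/N$ costs at most another $C/\tau$. Therefore $x(t)\ge1-\mu/g-C/\tau$. ∎
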